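# A short convergence proof for truncated codifferential descent with bounded codifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short compactness argument shows that limit points of the method of truncated codifferential descent in $\mathbb{R}^n$, with exact line search, are inf-stationary. The codifferentials used along a convergent subsequence are assumed to be bounded and to have a uniform remainder. Their continuity is not needed. Boundedness is automatic for truncations of a continuous codifferential, but it is not among the printed hypotheses of the theorem of Demyanov, Bagirov and Rubinov. An example shows that their theorem is false without some condition of this kind.

**Key words:** codifferential, truncated codifferential, inf-stationary point, Blaschke selection theorem.

## 1. Introduction

The search for $p$ cluster centres of points $a_1,\dots,a_m$ can be posed as the minimization of

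$$\sum_{i=1}^m \min_{l=1,\dots,p}\|x^l-a_i\|.$$

This function has a continuous codifferential, which is expensive to compute when $m$ is large. Demyanov, Bagirov and Rubinov (2002), cited below as DBR, therefore modified the method of codifferential descent (Demyanov and Rubinov, 1995) so that each step uses only a truncation of the codifferential. Their Theorem 3.1 asserts that the limit points of the iterates are inf-stationary.

The proof in DBR estimates the decrease of the function along directions which need not be descent directions. It then carries a lower bound for the search vectors from a nonstationary limit point to its neighbourhood, finds a uniform step size, and reaches a contradiction. The closest later work is that of Dolgopolik (2018). He proved convergence of a generalized method, which uses parts of a continuous codifferential, for uniformly codifferentiable functions on a Hilbert space.

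We give a proof in $\mathbb{R}^n$ which needs no estimate of the decrease at the iterates and no uniform step size. Instead of comparing the codifferentials at the iterates with one prescribed at the limit point, we select a convergent subsequence of them. Its limit is again a codifferential, and for this codifferential stationarity follows by passing to the limit in the line search inequality.

This last device is classical for smooth descent methods (see Zangwill, 1969). Pang et al. (2017) use a similar limit, with nearly active pieces, for differences of convex functions. Drusvyatskiy et al. (2021) derive stationarity from a uniform bound on the model error, for methods which minimize the model.

The statement in DBR needs one correction: **as printed, it is false.** Its hypotheses admit families of codifferentials which are unbounded near the limit point, and with such a family the method can fail even for $f(x)=\|x\|^2/2$. We therefore assume boundedness along a subsequence. This holds for every truncation of a continuous codifferential, in particular for the truncations constructed in DBR. Their assumptions that the codifferentials are Hausdorff continuous and have matching quasidifferentials are not used.

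Section 2 proves the elementary facts we need. Section 3 describes the method and proves its convergence. Section 4, on which that proof does not depend, examines the boundedness assumption. Conclusions are drawn in Section 5.

## 2. Codifferentials and inf-stationary points

Throughout, $f$ is a continuous function on an open set $X\subset\mathbb{R}^n$, and norms are Euclidean. For nonempty compact convex sets $A,B\subset\mathbb{R}^{n+1}$ put

$$\Phi_A(\Delta)=\max_{[a,v]\in A}\,[a+(v,\Delta)],\qquad \Psi_B(\Delta)=\min_{[b,w]\in B}\,[b+(w,\Delta)].$$

The pair $[A,B]$ is a *codifferential* of $f$ at $x$ if $\Phi_A(0)=\Psi_B(0)=0$ and

$$f(x+\Delta)=f(x)+\Phi_A(\Delta)+\Psi_B(\Delta)+o(\|\Delta\|).\tag{1}$$

The sets $\{v\mid[0,v]\in A\}$ and $\{w\mid[0,w]\in B\}$ then form a *quasidifferential*, that is,

$$f'(x,g)=\max_{[0,v]\in A}(v,g)+\min_{[0,w]\in B}(w,g).\tag{2}$$

Indeed, let $[a_\alpha,v_\alpha]\in A$ attain the maximum in $\Phi_A(\alpha g)$, where $\alpha>0$. Since $a_\alpha\le0$,

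$$\max_{[0,v]\in A}(v,g)\le \Phi_A(\alpha g)/\alpha\le(v_\alpha,g).$$

As $\alpha\downarrow0$ we have $a_\alpha=\Phi_A(\alpha g)-\alpha(v_\alpha,g)\to0$. By compactness of $A$, the upper limit of the right-hand side is at most the left-hand side. The function $\Psi_B$ is treated in the same way, and (2) follows.

Denote by $N(C)$ the unique element of least norm of a nonempty compact convex set $C$. It satisfies $(u,N(C))\ge\|N(C)\|^2$ for all $u\in C$. The following facts are well known (see Dolgopolik, 2018, Lemma 1 and Proposition 1).

PROPOSITION 2.1. *Let $[A,B]$ be a codifferential of $f$ at $x$. If $[0,w]\in B$ and $\overline z=[\eta,z]=N(A+[0,w])$, then*

$$f'(x,-z)\le-\|\overline z\|^2.\tag{3}$$

*Moreover, $f'(x,g)\ge0$ for all $g$ if and only if*

$$0\in A+[0,w]\quad\forall\,[0,w]\in B.\tag{4}$$

*Proof.* For $[0,v]\in A$ we have $(v+w,z)=([0,v+w],\overline z)\ge\|\overline z\|^2$, so (2) gives (3). If $f'(x,\cdot)\ge0$, then (3) forces $\overline z=0$, which is (4). Conversely, if (4) holds, take the minimizing $w$ in (2) and $v=-w$ to get $f'(x,g)\ge0$. □

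A point satisfying (4) is called *inf-stationary*. By Proposition 2.1, if (4) holds for one codifferential at $x$, then it holds for all of them.

We also use the Blaschke selection theorem (Schneider, 2014, Section 1.8): *a sequence of nonempty compact convex subsets of a fixed ball in a Euclidean space has a subsequence converging in the Hausdorff metric to a nonempty compact convex set.*

## 3. Convergence of truncated codifferential descent

We first recall the setting of DBR. The function $f$ is locally Lipschitz and has a Hausdorff continuous codifferential mapping. A number $\delta>0$ is fixed. For each $x\in X$ and each $y$ with $\|y-x\|<\delta$, a codifferential $D_xf(y)$ of $f$ at $y$ is given, such that:

- (H1) the remainder in (1) is $o(\|\Delta\|)$ uniformly in $x$ and $y$;
- (H2) $D_xf(y)$ is Hausdorff continuous in $y$;
- (H3) the quasidifferential determined by $D_xf(y)$ is a fixed pair $\mathcal Df(y)$, independent of $x$.

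We work instead with two conditions on a sequence of points $x_k\in X$ and codifferentials $[A_k,B_k]$ of $f$ at these points.

**(U)** For every $\gamma>0$ there is a $\rho>0$ such that

$$|f(x_k+\Delta)-f(x_k)-\Phi_{A_k}(\Delta)-\Psi_{B_k}(\Delta)|\le\gamma\|\Delta\|\tag{5}$$

for all $k$ and all $\Delta$ with $\|\Delta\|\le\rho$ and $x_k+\Delta\in X$.

**(B)** All the sets $A_k$ and $B_k$ lie in one ball.

For $[A_k,B_k]=D_{x_k}f(x_k)$, condition (U) is a special case of (H1). Condition (B) holds whenever $x_k\to x^*$ and $[A_k,B_k]$ is a *truncation* of $Df(x_k)$, where $Df$ is a codifferential mapping that is Hausdorff continuous at $x^*$. By a truncation we mean a codifferential whose two sets are contained in the corresponding sets of $Df(x_k)$.

For the main class of functions in DBR, neither condition has to be assumed. Let

$$f=f_1+f_2,\qquad f_1=\max_{i\in I}\varphi_i,\qquad f_2=\min_{j\in J}\psi_j,$$

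with finitely many functions $\varphi_i,\psi_j$, continuously differentiable on $X$. Fix $\epsilon,\mu>0$. Let $I_k\subset I$ contain all $i$ with $\varphi_i(x_k)\ge f_1(x_k)-\epsilon$, and let $J_k\subset J$ contain all $j$ with $\psi_j(x_k)\le f_2(x_k)+\mu$. Put

$$\begin{aligned}A_k&=\operatorname{co}\{[\varphi_i(x_k)-f_1(x_k),\ \varphi_i'(x_k)]\mid i\in I_k\},\\ B_k&=\operatorname{co}\{[\psi_j(x_k)-f_2(x_k),\ \psi_j'(x_k)]\mid j\in J_k\}.\end{aligned}\tag{6}$$

The $(\epsilon,\mu)$-truncated codifferentials of DBR have this form.

PROPOSITION 3.1. *If $x_k\to x^*\in X$, then the pairs (6) satisfy (U) and (B) after finitely many terms are discarded.*

*Proof.* Take a closed ball $V\subset X$ centred at $x^*$ on which every $\varphi_i$ and $\psi_j$ oscillates by at most $\min\{\epsilon,\mu\}/2$. For $x_k,y\in V$, the indices active at $y$ belong to $I_k$ and $J_k$, so

$$f(y)=\max_{i\in I_k}\varphi_i(y)+\min_{j\in J_k}\psi_j(y).$$

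Linearize each function at $x_k$. Uniform continuity of the gradients on $V$ gives (U), and boundedness of the functions and gradients on $V$ gives (B). □

We now describe the method for a general $f$. Fix $\mu>0$ and $x_0\in X$. At the point $x_k$ take a codifferential $[A_k,B_k]$; in DBR it is $D_{x_k}f(x_k)$. Stop if it satisfies (4). Otherwise call $\overline w=[b,w]\in B_k$ *admissible* if $b\le\mu$, and put

$$[\eta_{k\overline w},z_{k\overline w}]=N(A_k+\overline w).$$

The point $x_{k+1}$ is obtained by minimizing $f(x_k-\alpha z_{k\overline w})$ over $\alpha>0$ and admissible $\overline w$. As in DBR, we consider the case where this defines an infinite sequence. The only property of the method that we use is

$$f(x_{k+1})\le f(x_k-\alpha z_{k\overline w})\tag{7}$$

for all admissible $\overline w$ and all $\alpha\ge0$ with $x_k-\alpha z_{k\overline w}\in X$. The case $\alpha=0$ follows by continuity and says that $f(x_k)$ is nonincreasing.

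THEOREM 3.1. *Let points $x_k$ and codifferentials $[A_k,B_k]$ satisfy (7), and let $x^*\in X$ be the limit of a subsequence along which (U) and (B) hold. Then $x^*$ is an inf-stationary point of $f$.*

*Proof.* By (B) and the selection theorem, we may refine the subsequence so that $A_k\to A$ and $B_k\to B$. All limits below are taken along it. Then $\Phi_{A_k}\to\Phi_A$ and $\Psi_{B_k}\to\Psi_B$ pointwise. In particular $\Phi_A(0)=\Psi_B(0)=0$, and passing to the limit in (5) shows that $[A,B]$ is a codifferential of $f$ at $x^*$. We verify (4) for this pair.

Fix $\overline w=[0,w]\in B$ and choose $\overline w_k\in B_k$ with $\overline w_k\to\overline w$. Since $\mu>0$, these vectors are admissible for large $k$. Put

$$\overline z_k=[\eta_k,z_k]=N(A_k+\overline w_k),\qquad \overline z=[\eta,z]=N(A+\overline w).$$

As $A_k+\overline w_k\to A+\overline w$, every limit point of the bounded sequence $\overline z_k$ lies in $A+\overline w$ and has norm $\operatorname{dist}(0,A+\overline w)$. Hence $\overline z_k\to\overline z$.

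For each fixed small $\alpha>0$, monotonicity of $f(x_k)$ and (7) give

$$f(x^*)\le f(x_{k+1})\le f(x_k-\alpha z_k)\longrightarrow f(x^*-\alpha z).$$

Together with (3), this yields $0\le f'(x^*,-z)\le-\|\overline z\|^2$. Thus $\overline z=0$, which is (4). □

REMARK 3.1. In the setting of DBR, (U) holds by (H1). So, under (B), condition (4) holds for every codifferential at $x^*$, and in particular for all $D_xf(x^*)$ with $\|x-x^*\|<\delta$. This is their conclusion (18). Their theorem is thereby proved with no further assumption whenever the $D_xf(x)$ are truncations of a continuous codifferential.

REMARK 3.2. DBR also assume that the level set $\{x\in X\mid f(x)\le f(x_0)\}$ is bounded, and they treat it as closed. Here this would serve only to guarantee that limit points exist and lie in $X$.

## 4. The boundedness assumption

The following example satisfies all the printed hypotheses of Theorem 3.1 of DBR and violates its conclusion. It uses two familiar observations. A codifferential $[A,B]$ can be replaced by $[A+E,B-E]$, and a descent method can stall if its directions become almost orthogonal to the gradient.

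EXAMPLE 4.1. Let $X=\mathbb{R}^2$ and $f(x)=\|x\|^2/2$, and let $\mu>0$ be arbitrary. Identifying $\mathbb{R}^2$ with the complex plane, put

$$x_0=1,\qquad x_{k+1}=\frac{x_k}{1+\mathrm i\,2^{-k}},\qquad z_k=\frac{x_k-x_{k+1}}2=\mathrm i\,2^{-k-1}x_{k+1}.$$

The numbers $\|x_k\|^2=\prod_{j<k}(1+4^{-j})^{-1}$ decrease strictly and stay above $e^{-4/3}$. Also $\|x_k-x_{k+1}\|\le2^{-k}$. So the points $x_k$ are distinct and converge to a point $x^*\ne0$, which is not inf-stationary. We choose codifferentials for which the method generates this sequence.

Since $z_k\perp x_{k+1}$ and $x_k=x_{k+1}+2z_k$, we have $(z_k,x_k)=2\|z_k\|^2$. Therefore the vectors

$$\overline z_k=[-\|z_k\|,\,z_k],\qquad e_k=\overline z_k-[0,x_k]$$

are orthogonal in $\mathbb{R}^3$. Put $\lambda_k=1+\mu/\|z_k\|$ and $E_{x_k}=\{te_k\mid0\le t\le\lambda_k\}$, and let $E_x=\{0\}$ at all other points $x$. Define

$$D_xf(y)=\big[\,[0,y]+E_x,\ -E_x\,\big].$$

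Every nonzero element of $E_x$ has a negative first coordinate, and $\Phi_{E_x}+\Psi_{-E_x}\equiv0$. Hence $D_xf(y)$ is a codifferential at $y$, with remainder $\|\Delta\|^2/2$ and quasidifferential $[\{y\},\{0\}]$. It is Lipschitz in $y$ in the Hausdorff metric, with constant 1 for every $x$. Thus (H1)–(H3) hold, and the level sets of $f$ are compact.

At $x_k$, the admissible vectors are $\overline w=-se_k$ with $0\le s\le\mu/\|z_k\|=\lambda_k-1$. For each of them,

$$A_k+\overline w=\{[0,x_k]+te_k\mid-s\le t\le\lambda_k-s\}.$$

This segment contains $\overline z_k$, at $t=1$, and its direction is orthogonal to $\overline z_k$. So $N(A_k+\overline w)=\overline z_k$, and all the search directions equal $-z_k$. Finally,

$$f(x_k-\alpha z_k)=\tfrac12\|x_{k+1}\|^2+\tfrac12(2-\alpha)^2\|z_k\|^2$$

has its unique minimum at $\alpha=2$. The next iterate is therefore $x_{k+1}$, as claimed.

REMARK 4.1. The proof in DBR fails just after their formula (32), where nonstationarity of $x^*$ is used to bound the least-norm vectors away from zero near $x^*$. In the example $\overline z_k\to0$, although $D_xf(y)$ is continuous in $y$ uniformly in $x$.

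Both sequences $A_k$ and $B_k$ are unbounded in the example. Under (U), the method cannot fail in any other way.

PROPOSITION 4.1. *Theorem 3.1 remains valid if (B) is required only of the sets $A_k$, or only of the sets $B_k$.*

*Proof.* We work along the given subsequence. By (U) and continuity of $f$, for some $\rho>0$ and all large $k$ the sums $\Phi_{A_k}+\Psi_{B_k}$ are uniformly bounded on $\|\Delta\|\le2\rho$. One of the two terms is uniformly bounded there by assumption. Hence both are bounded in absolute value by some $M$.

Suppose that $[a,v]\in A_k$ attains $\Phi_{A_k}(\Delta)$, where $\|\Delta\|\le\rho$. For $\|h\|\le\rho$,

$$(v,h)\le\Phi_{A_k}(\Delta+h)-\Phi_{A_k}(\Delta)\le2M.$$

So $\|v\|\le2M/\rho$ and $|a|\le3M$, and $[a,v]$ has norm at most $R=3M+2M/\rho$. The same bound holds for the elements of $B_k$ attaining $\Psi_{B_k}(\Delta)$.

Put

$$A_k'=\{u\in A_k\mid\|u\|\le3R\},\qquad B_k'=\{u\in B_k\mid\|u\|\le R\}.$$

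These sets define the same functions $\Phi$ and $\Psi$ on $\|\Delta\|\le\rho$, so they are codifferentials satisfying (U) and (B). For $\overline w\in B_k'$, the vector $\overline z=N(A_k+\overline w)$ has norm at most $2R$. Hence $\overline z-\overline w\in A_k'$ and $\overline z=N(A_k'+\overline w)$. Thus (7) holds for the new pairs, and Theorem 3.1 applies. □

## 5. Conclusions

In $\mathbb{R}^n$, a Hausdorff limit of codifferentials with a uniform remainder is a codifferential. When the codifferentials are bounded, this reduces the convergence of truncated codifferential descent with exact line search to one passage to the limit. Under the hypotheses of DBR, the conclusion holds whenever one of the two sets of the codifferential stays bounded along a subsequence tending to the limit point. This includes all truncations of continuous codifferentials. Example 4.1 shows that the conclusion can fail in the remaining case. The argument relies on finite-dimensional compactness and does not replace the Hilbert space results of Dolgopolik (2018).
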